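# A complexity dichotomy for symmetric matrices with prescribed blocks and eigenvalues

Claude

*Autonomous unpublished manuscript*

## Abstract

A real symmetric matrix is partitioned into blocks. Some blocks are prescribed, and the others must be chosen so that the matrix has given eigenvalues. We establish a complexity dichotomy that covers every choice of positions for the prescribed blocks, the block sizes being part of the input. If the prescribed blocks form full principal submatrices and full off-diagonal submatrices on disjoint sets of indices, then known results on Horn's problem give the optimal least-squares residual to any accuracy in polynomial time. For every other choice of positions, we prove that it is NP-hard to distinguish solvable instances from instances whose residual exceeds an inverse polynomial. In particular, choosing one diagonal block of a $2\times2$ block matrix is NP-hard. The dichotomy also holds for Hermitian matrices. In the real case, the same condition characterizes the positions for which the attainable spectra always form a convex polyhedron and, when all blocks have size at least four, those for which they always form a convex set.

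**Keywords:** inverse eigenvalue problems, matrix completion, Horn's problem, NP-hardness, dichotomy theorem

**AMS Subject Classification:** 15A29, 15A83, 15A42, 65F18, 68Q17

## 1 Introduction

Let real numbers $\lambda_1\ge\dots\ge\lambda_n$ be given, together with some entries of an $n\times n$ real symmetric matrix. The problem is to decide whether the remaining entries can be chosen so that the $\lambda_i$ are the eigenvalues. We consider matrices partitioned into $r\times r$ blocks, each of which is either entirely prescribed or entirely free. The set $T$ of positions of the prescribed blocks is called the *template*.

Chehab, Oviedo and Raydan [2] treat the problem with prescribed entries by penalizing the mismatch and optimizing over the orthogonal group. They suggest using their schemes to explore instances whose solvability is unknown, and they report a high computational cost beyond order 20. Other numerical approaches include gradient flows [3] and derivative-free methods [1]; see [4] for a survey. This leaves a basic question: for which positions of the prescribed entries can any method settle solvability efficiently?

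A complete theory exists for a few templates. A prescribed diagonal is covered by the Schur–Horn theorem [13], and one principal submatrix by the interlacing inequalities. Several diagonal blocks [17], or one off-diagonal block [9, 18], lead to Horn's problem on sums of symmetric matrices, solved by Klyachko [14] and Knutson and Tao [15]. The attainable spectra are then convex polyhedra, in line with the convexity theorems for moment maps [20].

For nonsymmetric matrices, the study of prescribed blocks goes back to de Oliveira [19]; see [5]. One of its cases is pole placement by output feedback, which Fu [10] proved NP-hard. Low-rank completion is also NP-hard when the pattern of known entries is part of the input [21]. Neither result concerns symmetric matrices with a fixed template.

We show that the classical cases and their combinations are the only tractable templates, unless P = NP. Call $T$ *rectangular* if

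$$(a,b),\ (b,c),\ (c,d)\in T\quad\Longrightarrow\quad(a,d)\in T,\tag{1}$$

where the indices need not be distinct. For rectangular templates, the optimal residual can be computed to any accuracy in polynomial time (Theorem 3.2). For every other fixed template, with block sizes part of the input, solvability is NP-hard, even with an inverse polynomial gap in the residual (Theorem 5.3). For example, among

$$\begin{bmatrix}C_{11}&?\\?&C_{22}\end{bmatrix},\qquad\begin{bmatrix}?&C_{12}\\C_{12}^\top&?\end{bmatrix},\qquad\begin{bmatrix}C_{11}&C_{12}\\C_{12}^\top&?\end{bmatrix},$$

the first two are tractable and the third is NP-hard. We also obtain converses to the classical convexity theorems (Theorem 6.1).

The tractable half is assembled from the results cited above. The contribution of this paper is the hardness of all remaining templates, together with the converses. The reduction uses two familiar facts. The spectrum of a rank-one update determines the squares of the coordinates of the update vector, but not their signs [12]. Recovering signs under linear constraints is hard, as in phase retrieval [8]. We show that any failure of (1) allows arbitrary linear constraints to be encoded in the values of the prescribed blocks.

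Section 2 sets up the model and identifies four minimal non-rectangular templates. Section 3 treats rectangular templates. Sections 4 and 5 construct and analyze the reduction. Section 6 deals with convexity, and Section 7 contains final remarks.

## 2 Block templates and the least-squares model

We write $\lambda(A)$ for the decreasing list of eigenvalues of $A$, and $\sigma_j(A)$ for its $j$-th largest singular value. The Euclidean and Frobenius norms are denoted by $\|\cdot\|$, and the spectral norm by $\|\cdot\|_2$. The relation $A\preceq B$ means that $B-A$ is positive semidefinite.

A template is a symmetric subset $T$ of $\{1,\dots,r\}^2$. Given positive block sizes with sum $n$, let $\Pi$ be the map that keeps the blocks indexed by $T$ and sets the others to zero. The data are a symmetric matrix $C=\Pi(C)$ and a decreasing vector $\lambda\in\mathbb R^n$. A *completion* is a symmetric matrix $A$ with $\Pi(A)=C$. Let $\Lambda(C)$ be the set of spectra of the completions, and define

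$$\operatorname{res}(C,\lambda)=\min_{X^\top X=I}\big\|\Pi\big(X^\top\operatorname{diag}(\lambda)X\big)-C\big\|=\min_{\mu\in\Lambda(C)}\|\mu-\lambda\|.\tag{2}$$

Both minima equal the distance between the completions and the matrices with spectrum $\lambda$. For the second one, this is the Hoffman–Wielandt theorem. The square of the first objective is the sum of the two penalty terms in [2]. An instance is solvable exactly when its residual is zero, and the residual is 1-Lipschitz in each argument.

We regard $T$ as a graph in which loops are allowed. The following four templates will be needed, where $\bullet$ marks a prescribed block:

$$T_1=\begin{bmatrix}\bullet&\bullet\\\bullet&?\end{bmatrix},\quad T_2=\begin{bmatrix}\bullet&\bullet&\bullet\\\bullet&\bullet&?\\\bullet&?&\bullet\end{bmatrix},\quad T_3=\begin{bmatrix}?&\bullet&\bullet\\\bullet&?&\bullet\\\bullet&\bullet&?\end{bmatrix},\quad T_4=\begin{bmatrix}?&?&\bullet&\bullet\\?&?&\bullet&?\\\bullet&\bullet&?&?\\\bullet&?&?&?\end{bmatrix}.$$

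**Lemma 2.1** *The following are equivalent.*

1. *$T$ is rectangular.*
2. *None of $T_1,\dots,T_4$ is an induced subgraph of $T$.*
3. *Every connected component of $T$ is a complete graph with all loops, a complete bipartite graph without loops, or a single vertex without a loop.*

**Proof.** Property (1) passes to induced subgraphs. It fails in $T_1,\dots,T_4$ for $(a,b,c,d)=(2,1,1,2)$, $(2,1,1,3)$, $(1,2,3,1)$ and $(2,3,1,4)$, respectively. Thus 1 implies 2. It is clear that 3 implies 1.

Assume 2. Since $T_1$ is excluded, a component has loops at all of its vertices or at none. In the first case it is complete, because $T_2$ is excluded. In the second case it is bipartite, because a shortest odd cycle would induce $T_3$ or contain an induced $T_4$. A shortest path between nonadjacent vertices on opposite sides would also contain an induced $T_4$. Hence 3 holds. ■

## 3 Rectangular templates

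We use two published results. Both hold for real symmetric matrices and for Hermitian matrices.

**(H)** Decreasing vectors $\alpha,\beta,\gamma\in\mathbb R^m$ are the spectra of some matrices $M$, $N$ and $M+N$ if and only if they extend to a solution of an explicit linear system. The system has $O(m^2)$ variables and $O(m^2)$ homogeneous equations and inequalities, with coefficients in $\{0,\pm1\}$. This is the hive description [14, 15]; see [11] for the real case.

**(O)** Let $Y$ be a $p\times q$ matrix, $p\le q$, with singular values $s$. Some matrix $\left[\begin{smallmatrix}?&Y\\Y^\top&?\end{smallmatrix}\right]$ has the decreasing spectrum $\beta$ if and only if there are $p\times p$ matrices $F,G,S$ with spectra $(\beta_1,\dots,\beta_p)$, $(\beta_{q+1},\dots,\beta_{p+q})$ and $s$ such that $2S\preceq F-G$. See [18] and [9, Theorem 1.7].

The next lemma is the standard passage from diagonal blocks to sums; compare [17].

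**Lemma 3.1** *Let $\lambda\in\mathbb R^n$ and $\beta^i\in\mathbb R^{m_i}$ be decreasing, with $\sum_i m_i=n$, and put $t=\lambda_n$. There is a symmetric matrix with spectrum $\lambda$ whose diagonal blocks have spectra $\beta^i$ if and only if all entries of the $\beta^i$ are at least $t$ and there are symmetric $n\times n$ matrices $M_i$ with spectra $(\beta^i-t,0,\dots,0)$ whose sum has spectrum $\lambda-t$.*

**Proof.** Given such a matrix $A$, write $A-tI=V^\top V$, where $V=[V_1\ V_2\ \cdots]$ is square and $V_i$ has $m_i$ columns. Take $M_i=V_iV_i^\top$. Conversely, factor $M_i=V_iV_i^\top$ and take $A=V^\top V+tI$. ■

**Theorem 3.2** *If $T$ is rectangular, then $\Lambda(C)$ is a convex polyhedron. Given a rectangular template, the block sizes, rational data $(C,\lambda)$ and an integer $b\ge1$, one can compute $\operatorname{res}(C,\lambda)$ within $2^{-b}$ in time polynomial in $b$ and the length of the data.*

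**Proof.** Group the indices by the components of $T$, and let $\beta^i$ be the spectrum of the principal submatrix on the $i$-th component. Entries between different components are free. Conjugating by a block diagonal orthogonal matrix, we see that $\mu\in\Lambda(C)$ exactly when $\mu$ satisfies Lemma 3.1 with vectors $\beta^i$ that are attainable on their own components. After introducing the spectra of the partial sums $M_1+\dots+M_i$ as variables, the condition on the sum becomes at most $n$ systems of type (H).

By Lemma 2.1 there are three kinds of component. On a complete component, $\beta^i$ is the spectrum of the prescribed submatrix. On a single vertex without a loop, $\beta^i$ is any decreasing vector. On a bipartite component, (O) asks for $F=G+2S+W$ with $\lambda(W)\ge0$, which gives two systems of type (H).

Thus $\Lambda(C)$ is a projection of a polyhedron with $O(n^3)$ variables and constraints. The coefficients are bounded integers, and $C$ enters only through the list $\gamma$ of eigenvalues and singular values of the prescribed submatrices.

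Approximate $\gamma$ by a rational list $\tilde\gamma$, keeping each sublist ordered and the singular values nonnegative. Root isolation does this in time polynomial in the number of digits. The list $\tilde\gamma$ belongs to data $\tilde C$ with $\|\tilde C-C\|\le\sqrt2\,\|\tilde\gamma-\gamma\|$. By (2), $\operatorname{res}(\tilde C,\lambda)^2$ is the value of a rational convex quadratic program, which can be solved in polynomial time [16]. The Lipschitz property completes the proof. ■

## 4 A reduction based on rank-one updates

Let $T$ be non-rectangular. After relabeling, its first two, three or four indices induce one of $T_1,\dots,T_4$. We call these indices the *core*, and distinguish four cases accordingly.

Let $E$ be a matrix with $k\ge3$ columns, nonnegative integer entries and row sums at most 4. It is NP-complete to decide whether

$$Es=0\quad\text{for some }s\in\{-1,1\}^k.\tag{3}$$

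Indeed, (3) includes satisfiability for the relation "exactly two of four variables are true", which is NP-complete by Schaefer's theorem [22].

Let $P$ be the orthogonal projector onto $\ker E$. It is rational and computable in polynomial time. For scalars $\alpha,\alpha'$, write $\langle\alpha,\alpha'\rangle=\alpha P+\alpha'(I-P)$. Define commuting positive definite $k\times k$ matrices by the following table.

| Core | $U_1$ | $U_2$ | $U_3$ | $R=\langle\rho,\rho'\rangle$ |
|---|---|---|---|---|
| $T_1,T_4$ | $\langle\frac35,\frac45\rangle$ | $\langle\frac45,\frac35\rangle$ | none | $U_1^2U_2^{-2}=\langle\frac9{16},\frac{16}9\rangle$ |
| $T_2$ | $\langle\frac79,\frac{17}{19}\rangle$ | $\langle\frac49,\frac6{19}\rangle$ | $U_2$ | $\frac12U_1^2U_2^{-2}=\langle\frac{49}{32},\frac{289}{72}\rangle$ |
| $T_3$ | $\langle\frac{17}{19},\frac79\rangle$ | $\langle\frac6{19},\frac49\rangle$ | $U_2$ | $2U_2^2U_1^{-2}=\langle\frac{72}{289},\frac{32}{49}\rangle$ |

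In every case $\rho<\rho'$ and $\sum_aU_a^2=I$. Stack the $U_a$ vertically to form $U$, so that $U^\top U=I$. Put

$$d_j=k+1-j,\qquad D=\operatorname{diag}(d_1,\dots,d_k),\qquad B_0=UDU^\top.$$

**The prescribed blocks.** The core blocks may have any sizes at least $k+1$, and the other blocks any sizes. The first $k$ coordinates of a core block are its *main* coordinates, and the next one is its *spare* coordinate. On the main coordinates, copy the prescribed blocks from $B_0$ in cases $T_1,T_2,T_3$, and from

$$\frac12\begin{bmatrix}0&B_0\\B_0&0\end{bmatrix}$$

in case $T_4$. Set all other prescribed entries to zero. This defines $C$.

**The prescribed eigenvalues.** Let $\delta>0$, $\varepsilon=\delta^2$ and $\tau=\rho k+\delta$. For $\eta\in[\frac12,2]^k$ with $\sum_j\eta_j=k$, let $\lambda^\eta\in\mathbb R^n$ be the decreasing list formed by the numbers $d_j-\varepsilon\eta_j$, by

$$\begin{cases}-\varepsilon\tau&\text{in cases }T_1,T_3,\\ -\varepsilon\tau\ \text{ and }\ \varepsilon(k+\tau)&\text{in case }T_2,\\ \varepsilon\tau&\text{in case }T_4,\end{cases}$$

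and by zeros. The reduction uses $\eta=\mathbf 1=(1,\dots,1)$. Other values will be used in Section 6.

We write $O^*(t)$ for a scalar, vector or matrix of norm at most $k^{c_0}t$, where $c_0$ is an absolute constant, independent in particular of $\delta$, $E$ and $n$. The finitely many estimates below hold for all $\delta\le k^{-c_1}$, where $c_1$ is a sufficiently large absolute integer. We take $\delta=k^{-c_1}$.

**Proposition 4.1** *If some $w\in\ker E$ satisfies $w_j^2=\eta_j$ for all $j$, then $\lambda^\eta\in\Lambda(C)$.*

**Proof.** Consider the partial fraction expansion

$$\frac{(z+\varepsilon\tau)\prod_j(z-d_j+\varepsilon\eta_j)}{z\prod_j(z-d_j)}=1+\varepsilon\Big(\frac{\xi_0}{z}+\sum_{j=1}^k\frac{\xi_j}{z-d_j}\Big).\tag{4}$$

Its coefficients are

$$\xi_j=\eta_j\Big(1+\frac{\varepsilon\tau}{d_j}\Big)\prod_{i\ne j}\Big(1+\frac{\varepsilon\eta_i}{d_j-d_i}\Big)=\eta_j+O^*(\varepsilon),\qquad \xi_0=\tau\prod_j\Big(1-\frac{\varepsilon\eta_j}{d_j}\Big)=\tau+O^*(\varepsilon).$$

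Set $\hat w_j=w_j\sqrt{\xi_j/\eta_j}$. Since $Rw=\rho w$ and $\|w\|^2=k$, we have

$$\hat w^\top R\hat w=\rho k+O^*(\delta^2)<\xi_0.\tag{5}$$

We work on the main and spare coordinates, padding $U$ and $B_0$ with zeros. Define $y$ as follows, where $t$ occupies the spare coordinate:

$$\begin{array}{lll}T_1,T_4:&y=(0,q),&q=(U_2^{-1}\hat w,\ t),\\ T_2:&y=(0,q,q),&q=(\tfrac12U_2^{-1}\hat w,\ t),\\ T_3:&y=(q,0,0),&q=(U_1^{-1}\hat w,\ t).\end{array}$$

In every case $U^\top y=\hat w$. The squared norm of the component of $y$ in $\ker B_0$ is $\|y\|^2-\|\hat w\|^2$. It equals $\hat w^\top R\hat w+t^2$, with $2t^2$ in place of $t^2$ in case $T_2$. By (5), we can choose $t$ to make it equal to $\xi_0$.

Let $B=B_0-\varepsilon yy^\top$. Then

$$\frac{\det(zI-B)}{\det(zI-B_0)}=1+\varepsilon y^\top(zI-B_0)^{-1}y$$

is the function (4). Hence the nonzero eigenvalues of $B$ are $d_j-\varepsilon\eta_j$ and $-\varepsilon\tau$.

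In cases $T_1$ and $T_3$, the update changes only a free diagonal block, and we take $A=B$.

In case $T_2$, put $y'=(0,q,-q)$ and $A=B+\varepsilon y'y'^\top$. The matrix $A-B_0$ is supported on the free blocks $(2,3)$ and $(3,2)$. Since $By'=0$, the additional eigenvalue is $\varepsilon\|y'\|^2=\varepsilon\|y\|^2=\operatorname{tr}B_0-\operatorname{tr}B=\varepsilon(k+\tau)$.

In case $T_4$, put $|B|=(B^2)^{1/2}$ and

$$A=\frac12\begin{bmatrix}|B|&B\\B&|B|\end{bmatrix}.$$

This matrix has the prescribed blocks, and it is orthogonally similar to $\frac12(|B|+B)\oplus\frac12(|B|-B)$. Its nonzero eigenvalues are therefore $d_j-\varepsilon\eta_j$ and $\varepsilon\tau$.

In each case, padding $A$ with zeros gives a completion with spectrum $\lambda^\eta$. ■

## 5 Analysis of the reduction

We must show that every approximate solution, whatever its form, yields a solution of (3). We first record first-order eigenvalue perturbation theory with an explicit remainder.

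**Lemma 5.1** *Let $M$ be symmetric, with distinct eigenvalues at least 1 apart and spectral projectors $F_\mu$. For symmetric $\Theta$, let $\Theta_0=\sum_\mu F_\mu\Theta F_\mu$. Then*

$$\|\lambda(M+\Theta)-\lambda(M+\Theta_0)\|\le3\|\Theta\|^2.$$

**Proof.** The matrix $K=\sum_{\mu\ne\nu}F_\mu\Theta F_\nu/(\mu-\nu)$ is skew-symmetric. It satisfies $\|K\|\le\|\Theta\|$ and $[K,M]:=KM-MK=\Theta_0-\Theta$. Taylor's formula gives

$$\|e^KMe^{-K}-M-[K,M]\|\le\tfrac12\|[K,[K,M]]\|\le\|\Theta\|^2$$

and $\|e^K\Theta e^{-K}-\Theta\|\le\|[K,\Theta]\|\le2\|\Theta\|^2$. So $e^K(M+\Theta)e^{-K}$ is within $3\|\Theta\|^2$ of $M+\Theta_0$. Apply the Hoffman–Wielandt inequality. ■

**Proposition 5.2** *If $\operatorname{res}(C,\lambda^{\mathbf 1})\le\varepsilon^2$, then there is a vector $w$ such that*

$$|w_j|^2=1+O^*(\delta)\quad(1\le j\le k),\qquad\|w-Pw\|^2=O^*(\delta).\tag{6}$$

*Consequently, (3) has a solution.*

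**Proof.** Let $A$ be a completion with $\|\lambda(A)-\lambda^{\mathbf 1}\|\le\varepsilon^2$, and let $A'$ be its principal submatrix on the main coordinates. In cases $T_1,T_2,T_3$, put $B=A'$. In case $T_4$, let $B$ be twice the submatrix of $A'$ in block rows $1,2$ and block columns $3,4$. Write

$$B=B_0-\varepsilon\Delta.$$

The only blocks of $\Delta$ that can be nonzero are $\Delta_{22}$ in cases $T_1,T_4$, the blocks $\Delta_{23},\Delta_{32}$ in case $T_2$, and the diagonal blocks in case $T_3$. In case $T_4$, $\Delta$ need not be symmetric.

*Step 1: $\Delta=O^*(1)$.* We have $\sigma_{k+1}(B)\le2\sigma_{k+1}(A)=O^*(\varepsilon)$. Let $(a,d)$ be one of the block positions just listed. In case $T_3$, let $b,c$ be the two indices different from $a=d$. Otherwise let $b=c=1$. Then $B$ contains the submatrix

$$\begin{bmatrix}B_{cb}&B_{cd}\\B_{ab}&B_{ad}\end{bmatrix}=\begin{bmatrix}U_cDU_b&U_cDU_d\\U_aDU_b&U_aDU_d-\varepsilon\Delta_{ad}\end{bmatrix}.$$

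Block elimination reduces it to $U_cDU_b\oplus(-\varepsilon\Delta_{ad})$. The multipliers are $U_aU_c^{-1}$ and $U_b^{-1}U_d$, whose spectral norms are bounded by absolute constants. Therefore

$$\min\{\sigma_k(U_cDU_b),\ \varepsilon\|\Delta_{ad}\|_2\}\le\sigma_{k+1}\big(U_cDU_b\oplus\varepsilon\Delta_{ad}\big)=O^*(\varepsilon).$$

The first term of the minimum is at least $(6/19)^2$. Hence $\Delta_{ad}=O^*(1)$.

*Step 2: first-order conditions.* Put $Z=U^\top\Delta U$ and $Q=I-UU^\top$. We claim that, after replacing $\Delta$ by its symmetric part in case $T_4$, there is a vector $x$ with

$$Z_{jj}\ge1-O^*(\varepsilon),\qquad Q\Delta Q\preceq xx^\top+O^*(\varepsilon)I,\qquad\|x\|^2\le\tau+O^*(\varepsilon).\tag{7}$$

In case $T_3$ we claim in addition that

$$Q\Delta Q=xx^\top+O^*(\varepsilon).\tag{8}$$

Consider cases $T_1,T_2,T_3$. By Step 1 and Lemma 5.1, up to errors $O^*(\varepsilon^2)$, the $k$ largest eigenvalues of $B$ are $d_j-\varepsilon Z_{jj}$, and the others are those of $-\varepsilon Q\Delta Q$ on the range of $Q$. Cauchy interlacing gives $\lambda_j(B)\le d_j-\varepsilon+\varepsilon^2$ for $j\le k$. This proves the first inequality in (7).

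Interlacing also shows that the smallest eigenvalue of $B$ is at least $-\varepsilon\tau-\varepsilon^2$, and the second smallest is at least $-\varepsilon^2$. So the largest eigenvalue $\theta\ge0$ of $Q\Delta Q$ is at most $\tau+O^*(\varepsilon)$, and all the others are at most $O^*(\varepsilon)$. An eigenvector $x$ for $\theta$, scaled so that $\|x\|^2=\theta$, satisfies (7). In case $T_3$ we also have $\lambda_{k+1}(B)\le\varepsilon^2$. All eigenvalues of $Q\Delta Q$ are then at least $-O^*(\varepsilon)$, and (8) follows.

In case $T_4$, let $J=I_{2k}\oplus(-I_{2k})$. Since $A'\succeq-\varepsilon^2I$,

$$\begin{bmatrix}0&B\\B^\top&0\end{bmatrix}=A'-JA'J\preceq A'+\varepsilon^2I.$$

Thus $\sigma_j(B)\le\lambda_j^{\mathbf 1}+2\varepsilon^2$ for $j\le2k$. Apply Lemma 5.1 with $M=\left[\begin{smallmatrix}0&B_0\\B_0&0\end{smallmatrix}\right]$. Up to errors $O^*(\varepsilon^2)$, the singular values of $B$ are $d_j-\varepsilon Z_{jj}$ and $\varepsilon\sigma_j(Q\Delta Q)$, for $1\le j\le k$. It follows that $Z_{jj}\ge1-O^*(\varepsilon)$ and

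$$Q\Delta Q=pq^\top+O^*(\varepsilon),\qquad\|p\|^2=\|q\|^2\le\tau+O^*(\varepsilon),$$

for some vectors $p,q$. With $x=(p+q)/2$ we have $\frac12(pq^\top+qp^\top)\preceq xx^\top$. Symmetrizing $\Delta$ does not change the diagonal of $Z$, so (7) holds.

*Step 3: construction of $w$.* In cases $T_1,T_2,T_4$, obtain $\Omega$ from $U$ by replacing the first block with $U_1-U_1^{-1}$. In case $T_3$, let $\Omega$ have blocks $U_1,\,-R^{-1}U_2,\,-R^{-1}U_2$. The table in Section 4 gives

$$U^\top\Omega=0,\qquad\Omega^\top\Omega=R^{-1}.$$

Thus $Q\Omega=\Omega$, and $\Omega R\Omega^\top$ is an orthogonal projector. For $w=\Omega^\top x$ we obtain

$$\rho\|w\|^2+(\rho'-\rho)\|w-Pw\|^2=w^\top Rw\le\|x\|^2\le\rho k+O^*(\delta).\tag{9}$$

We next prove that

$$w_j^2\ge1-O^*(\delta)\qquad(1\le j\le k).\tag{10}$$

In cases $T_1,T_2,T_4$, the first block row and column of $\Delta$ vanish. Hence $Z=\Omega^\top\Delta\Omega\preceq ww^\top+O^*(\varepsilon)I$, and (10) follows from (7).

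In case $T_3$, let $\Omega'$ have blocks $0,U_2,-U_2$, so that $Q\Omega'=\Omega'$. Put $v=\Omega'^\top x$ and $S=U_2(\Delta_{22}+\Delta_{33})U_2$. By (8),

$$S=\Omega'^\top\Delta\Omega'=vv^\top+O^*(\varepsilon),\qquad U_1\Delta_{11}U_1+R^{-1}SR^{-1}=\Omega^\top\Delta\Omega=ww^\top+O^*(\varepsilon).$$

Since $Z=U_1\Delta_{11}U_1+S$, this gives

$$Z=ww^\top+vv^\top-R^{-1}vv^\top R^{-1}+O^*(\varepsilon).\tag{11}$$

Here $R^{-1}\succeq\frac{49}{32}I$, so $\|R^{-1}v\|^2\ge2\|v\|^2$. Taking traces in (11) and using (7), we find

$$k-O^*(\varepsilon)\le\|w\|^2-\|v\|^2.$$

By (9), $\|v\|^2=O^*(\delta)$. So $Z=ww^\top+O^*(\delta)$, and (10) again follows from (7).

*Step 4: rounding.* Inequality (9) gives $\|w\|^2\le k+O^*(\delta)$. Together with (10), this forces $w_j^2=1+O^*(\delta)$ for every $j$. Substituting back into (9) gives $\|w-Pw\|^2=O^*(\delta)$, which proves (6).

Let $s_j$ be the sign of $w_j$. Then $\|s-Pw\|=O^*(\sqrt\delta)<1/4$. Every entry of the integer vector $Es=E(s-Pw)$ has absolute value less than 1, so $Es=0$. ■

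We can now prove the main result.

**Theorem 5.3** *There is an absolute constant $c$ with the following property. For every fixed non-rectangular template $T$, with block sizes part of the input, it is NP-hard to distinguish*

$$\operatorname{res}(C,\lambda)=0\qquad\text{from}\qquad\operatorname{res}(C,\lambda)>n^{-c}.$$

*This holds even when all blocks have the same size and all entries of $C$ and $\lambda$ are rational numbers in $[-1,1]$. Hence, if P ≠ NP, the residual for a template can be approximated to any accuracy in polynomial time if and only if the template is rectangular.*

**Proof.** Given $E$, take all blocks of size $k+1$ and form $(C,\lambda^{\mathbf 1})$. These data are rational, computable in polynomial time, and bounded by $k$ in absolute value. If (3) has a solution, the residual is zero by Proposition 4.1. Otherwise it exceeds $\varepsilon^2=k^{-4c_1}$, by Proposition 5.2. Divide the data by $k$ and take $c=4c_1+1$. The last assertion follows with Theorem 3.2. ■

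**Theorem 5.4** *Theorems 3.2 and 5.3 also hold for complex Hermitian completions.*

**Proof.** Section 3 applies with conjugate transposes. So do Proposition 4.1, for complex $w\in\ker E$ with $|w_j|^2=\eta_j$, and the proof of (6). In case $T_4$ of Step 2, one reads $\operatorname{Re}Z_{jj}$ for $Z_{jj}$ before symmetrizing. Only the rounding to signs has to be replaced.

We reduce from 3-colorability of a connected graph. Let $E$ have a column for each vertex and each edge, and the equation $w_u+w_v+w_e=0$ for each edge $e=uv$. A proper coloring by cube roots of unity extends to a vector in $\ker E$ with entries of modulus 1. The residual is then zero.

Conversely, suppose that (6) holds, and put $s_j=w_j/|w_j|$. For each edge $uv$ we have $|s_u+s_v|=1+O^*(\sqrt\delta)$, so

$$s_u/s_v=e^{\pm2\pi i/3}+O^*(\sqrt\delta).$$

Fix a vertex $o$. Multiplying along paths of length at most $k$ shows that every $s_v/s_o$ is within $O^*(\sqrt\delta)$ of a cube root of unity. These roots differ at adjacent vertices, so they form a proper coloring. ■

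## 6 Convexity of the set of spectra

We return to real matrices. Condition (1) also marks the limit of the classical convexity theorems. Since blocks of size 1 are allowed, the first part of the next result covers every pattern of prescribed entries.

**Theorem 6.1** *Fix a template $T$ and positive block sizes.*

1. *$\Lambda(C)$ is a convex polyhedron for every $C$ if and only if $T$ is rectangular.*
2. *If all block sizes are at least 4, then $\Lambda(C)$ is convex for every $C$ if and only if $T$ is rectangular.*

**Proof.** Sufficiency is contained in Theorem 3.2. Suppose that $T$ is not rectangular.

For part 2, use Section 4 with $k=3$ and $E=[1\ 1\ 1]$. The kernel of $E$ contains $(1,1,-2)/\sqrt2$ and its permutations. By Proposition 4.1, $\lambda^\eta\in\Lambda(C)$ for the three permutations $\eta$ of $(\frac12,\frac12,2)$. The average of these three spectra is $\lambda^{\mathbf 1}$. Three signs cannot sum to zero, so Proposition 5.2 gives $\lambda^{\mathbf 1}\notin\Lambda(C)$.

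For part 1, choose one coordinate in each core block, and set all prescribed entries outside the resulting principal submatrix to zero. Any completion of this submatrix extends by zeros, and its eigenvalues interlace those of any extension. We use the fact that a linear function bounded below on a nonempty polyhedron attains its infimum.

*Case $T_1$.* Take $c_{11}=0$ and $c_{12}=1$. Every completion has $\lambda_1>0$. Letting the free diagonal entry tend to $-\infty$ shows that the infimum of $\lambda_1$ is 0.

*Case $T_2$.* Take $c_{11}=1$, $c_{22}=c_{33}=2$ and $c_{12}=c_{13}=0$. If the free entry is $t$, the submatrix has eigenvalues $1$ and $2\pm t$. Thus $(2,2,1)$ and $(4,1,0)$, padded with zeros, lie in $\Lambda(C)$. Their midpoint has $\lambda_1=3$ and $\lambda_3=\frac12$. By interlacing, $\lambda_1=3$ forces $|t|\le1$ and hence $\lambda_3\ge1$. So $\Lambda(C)$ is not convex.

*Case $T_3$.* Prescribe $-1$ off the diagonal, and restrict to $\lambda_n\ge0$. The submatrix $B$ is then positive semidefinite. Label its diagonal entries so that $a_1\ge a_2,a_3$. Testing with $(1,1,1)$ gives $a_1+a_2+a_3\ge6$. Testing with $(0,1,1)$, which is not a null vector of $B$, gives $a_2+a_3>2$.

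If $a_1=2$, then all three entries equal 2 and $\lambda_2(B)=3$. Otherwise, compressing to the span of $(1,0,0)$ and $(0,1,-1)$ gives

$$\lambda_2(B)\ge\min\{a_1,\ 1+(a_2+a_3)/2\}>2.$$

On the other hand, let $u=(t,-1/t,-1/t)$ and $v=\sqrt{1+t^{-2}}\,(0,1,-1)$. For large $t$, the completion $uu^\top+vv^\top$ has $\lambda_2=2+2t^{-2}$. So the infimum 2 is not attained.

*Case $T_4$.* Take $c_{14}=c_{23}=1$ and $c_{13}=0$, and restrict to $\lambda_n\ge0$. No completion has rank at most one, so $\lambda_2>0$. Let $u=(1/t,t,1/t,t)$ and $v=(1/t,0,-1/t,0)$. The completion $uu^\top+vv^\top$ has $\lambda_2=2t^{-2}$. So the infimum 0 is not attained. ■

**Remark 6.2** Part 2 needs some restriction on the block sizes. For $n=3$, prescribe only $a_{11}=a$ and $a_{12}=b$. The attainable spectra form the convex set given by $\lambda_1\ge a\ge\lambda_3$ and $(\lambda_1-a)(a-\lambda_3)\ge b^2$. Necessity follows from interlacing. For sufficiency, take a $2\times2$ matrix with first entry $a$ and eigenvalues $\lambda_1,\lambda_3$, append $\lambda_2$, and rotate the last two coordinates.

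## 7 Concluding Remarks

Condition (1) divides all block templates into two classes. In the first, the inverse eigenvalue problem reduces to Horn's problem, and its residual is the value of a convex program. In the second, unless P = NP, no polynomial-time algorithm can bring the residual of every solvable instance below $n^{-c}$. This applies in particular to penalty and alternating schemes such as those of [2]. The same class of graphs is the tractable one in the Dyer–Greenhill dichotomy for counting graph homomorphisms [7], although our proof does not use that result.

The hardness theorem is a worst-case statement, and it uses nonzero prescribed values. It does not address instances in which all prescribed entries vanish, nor the preference in [2] for certain free entries to be nonzero. On the tractable side, Theorem 3.2 approximates the residual, and we make no claim about an exact test for zero or about constructing the matrix. A complexity classification of arbitrary families of entrywise patterns also remains open.

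Finally, case $T_4$ of Proposition 5.2 uses only upper bounds on the singular values of $B$. It therefore shows that it is NP-hard to choose one block of a $2\times2$ block matrix subject to upper bounds on all singular values. With a bound on the largest singular value alone, that problem has an explicit solution [6].

## References

[1] C. P. Brás, E. H. M. Krulikovski and M. Raydan [2026], *Derivative-free optimization approach for structured symmetric matrices with fixed eigenvalues*, arXiv:2607.25046.

[2] J.-P. Chehab, H. Oviedo and M. Raydan [2024], *Optimization schemes on manifolds for structured matrices with fixed eigenvalues*, preprint hal-04239863v2.

[3] M. T. Chu, F. Diele and I. Sgura [2004], *Gradient flow methods for matrix completion with prescribed eigenvalues*, Linear Algebra Appl., 379: 85–112.

[4] M. T. Chu and G. H. Golub [2002], *Structured inverse eigenvalue problems*, Acta Numerica, 11: 1–71.

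[5] G. Cravo [2009], *Matrix completion problems*, Linear Algebra Appl., 430: 2511–2540.

[6] C. Davis, W. M. Kahan and H. F. Weinberger [1982], *Norm-preserving dilations and their applications to optimal error bounds*, SIAM J. Numer. Anal., 19: 445–469.

[7] M. Dyer and C. Greenhill [2000], *The complexity of counting graph homomorphisms*, Random Structures Algorithms, 17: 260–289.

[8] M. Fickus, D. G. Mixon, A. A. Nelson and Y. Wang [2014], *Phase retrieval from very few measurements*, Linear Algebra Appl., 449: 475–499.

[9] S. Fomin, W. Fulton, C.-K. Li and Y.-T. Poon [2005], *Eigenvalues, singular values, and Littlewood–Richardson coefficients*, Amer. J. Math., 127: 101–127. Numbering as in arXiv:math/0301307.

[10] M. Fu [2004], *Pole placement via static output feedback is NP-hard*, IEEE Trans. Automat. Control, 49: 855–857.

[11] W. Fulton [2000], *Eigenvalues, invariant factors, highest weights, and Schubert calculus*, Bull. Amer. Math. Soc., 37: 209–249.

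[12] G. H. Golub [1973], *Some modified matrix eigenvalue problems*, SIAM Rev., 15: 318–334.

[13] A. Horn [1954], *Doubly stochastic matrices and the diagonal of a rotation matrix*, Amer. J. Math., 76: 620–630.

[14] A. A. Klyachko [1998], *Stable bundles, representation theory and Hermitian operators*, Selecta Math., 4: 419–445.

[15] A. Knutson and T. Tao [1999], *The honeycomb model of $GL_n(\mathbb C)$ tensor products I: Proof of the saturation conjecture*, J. Amer. Math. Soc., 12: 1055–1090.

[16] M. K. Kozlov, S. P. Tarasov and L. G. Khachiyan [1980], *The polynomial solvability of convex quadratic programming*, USSR Comput. Math. Math. Phys., 20(5): 223–228.

[17] C.-K. Li and Y.-T. Poon [2003], *Principal submatrices of a Hermitian matrix*, Linear Multilinear Algebra, 51: 199–208.

[18] C.-K. Li and Y.-T. Poon [2004], *Off-diagonal submatrices of a Hermitian matrix*, Proc. Amer. Math. Soc., 132: 2849–2856.

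[19] G. N. de Oliveira [1975], *Matrices with prescribed characteristic polynomial and several prescribed submatrices*, Linear Multilinear Algebra, 2: 357–364.

[20] L. O'Shea and R. Sjamaar [2000], *Moment maps and Riemannian symmetric pairs*, Math. Ann., 317: 415–457.

[21] R. Peeters [1996], *Orthogonal representations over finite fields and the chromatic number of graphs*, Combinatorica, 16: 417–431.

[22] T. J. Schaefer [1978], *The complexity of satisfiability problems*, Proc. 10th ACM Symposium on Theory of Computing, 216–226.
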